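# The Minimax Regret of Restless Bandits with Positively Correlated Two-State Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

In spectrum access, job dispatching and machine monitoring, each option moves between a good and a bad state on its own, and the decision-maker sees the state only by using the option. For such restless bandits, the known regret bounds against the optimal policy grow with the mixing time and are far from the known lower bound. Ortner, Ryabko, Auer and Munos (2012) posed the problem of closing this gap. We close it, up to logarithmic factors, for the standard model of positively correlated two-state arms. With $K$ arms, horizon $T$ and relaxation times at most $\tau\in[1,\infty]$, the minimax regret is
$$\tilde\Theta\Big(\min\big\{T,\sqrt{K\min\{K,\tau\}\,T}\big\}\Big).$$
In particular, regret $\tilde O(K\sqrt T)$ is attainable with no dependence on mixing times, diameters or stationary probabilities. We give two algorithms, Pause-MUP and Sweep-MUP, for rapidly mixing and for arbitrarily slow arms, and a channel access example that matches both bounds.

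## 1 Introduction

Many resources change whether or not anyone is watching them. A radio channel alternates between free and busy, and a device learns which is the case only by trying to transmit. Conditions persist, so a device that remembers its recent observations can earn much more than one that stays on the best single channel. The appropriate benchmark for learning is therefore the best adaptive policy that knows the dynamics. Classical Multi-Armed Bandit (MAB) guarantees do not apply to this benchmark.

The main difficulty is that persistence slows down learning. An arm that keeps its state for about $\tau$ steps provides only $T/\tau$ effectively independent samples. The total reward of a policy can then be estimated only to within $\sqrt{\tau T}$, and any analysis that estimates the value of each policy inherits this error. Existing bounds are much larger still. The bound of Ortner et al. (2012) is exponential in $K$, while their lower bound is of order $\sqrt{KT}$ for two-state arms. They asked which parameters the regret must depend on, and whether the relation between transition probabilities at different lags can be exploited.

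Our approach is to control differences between policies. A long good spell benefits every sensible policy almost equally, because an occasional look at an arm is cheap. Slow fluctuations therefore cancel when two policies are compared, and we show that the corresponding estimation errors cancel as well.

The paper makes three contributions.

1. We give an algorithm with regret $\tilde O(\sqrt{K\tau T})$.
2. We give an algorithm with regret $\tilde O(K\sqrt T)$ for arbitrarily slow arms, including reducible ones.
3. We prove that the smaller of these bounds, capped at $T$, is optimal up to logarithms for all $K$, $\tau$ and $T$.

The arms may have different dynamics and different unknown rewards. In spectrum access, the states are channel conditions and the rewards are data rates. In dispatching, the states indicate whether a server is congested and the rewards are completed jobs. Our results are statistical: the algorithms use exact planning and are not computationally efficient.

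## 2 Related Work

Our work connects to three lines of research, which we discuss separately.

### 2.1 MAB Literature

Restless bandits were introduced by Whittle (1988). Planning with known two-state arms is studied by Ahmad et al. (2009), Liu and Zhao (2010) and Guha et al. (2010). Much of the learning literature competes with a single arm (Tekin and Liu, 2012; Hira et al., 2026) or with the myopic policy (Barak et al., 2026). Tekin and Liu (2011) compete with the optimal policy, with instance-dependent constants.

The closest work is that of Ortner et al. (2012), who treat general irreducible chains. For two-state arms their bound is $\tilde O(K\tau^{3/2}\prod_j(4D_j)\sqrt T)$, where $D_j$ is the diameter of arm $j$. Wang et al. (2020) treat positively correlated birth–death arms whose transition probabilities are bounded below. They obtain $T^{2/3}$ regret with polynomial dependence on the relaxation time and the inverse stationary probabilities. They also show that the exponential factor in $\sqrt T$ bounds can be made polynomial. Jung and Tewari (2019) and Jiang et al. (2023) bound the Bayesian regret. None of these works determines the minimax rate.

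### 2.2 MDP Literature

A restless bandit is a Markov Decision Process (MDP) whose state lists the last observation of each arm and its age. Ortner et al. adapt UCRL2 (Jaksch et al., 2010) to this MDP and pay for its diameter. We use the same representation, together with total-variance arguments as in Azar et al. (2017). We also subtract a policy-independent baseline built from the values of a better-informed player, in the spirit of information relaxations (Brown et al., 2010).

### 2.3 Model-Based Exploration

Our confidence sets are likelihood-based (Zhang, 2006; Liu et al., 2022), and we sum their widths by the eluder argument of Russo and Van Roy (2013). Playing the most uncertain of the plausibly optimal policies is a device used in preference-based reinforcement learning (Saha et al., 2023). There, differences between policies are observed directly. Here they have to be inferred from the structure of the arms.

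## 3 Restless Bandits with Rapidly Mixing Arms

### 3.1 Problem Formulation

There are $K\ge2$ independent Markov chains $X^j_t\in\{0,1\}$ with arbitrary initial distributions. Arm $j$ leaves state $x$ with probability $k_j(x)$. We write
$$\gamma_j=k_j(0)+k_j(1),\qquad \lambda_j=1-\gamma_j,\qquad \tau_j=1/\gamma_j,\qquad \nu_j=k_j(0)/\gamma_j .$$
Thus $\tau_j$ is the relaxation time, which has the same order as the mixing time, and $\nu_j$ is the stationary probability of state $1$. We assume throughout that the arms are *positively correlated*, meaning $\lambda_j\ge0$. Each step $t\le T$ proceeds as follows.

1. The decision-maker pulls an arm $j$.
2. She observes $X^j_t$ and receives a conditionally independent reward in $[0,1]$ with mean $r_j(X^j_t)$.
3. Every arm makes a transition.

The model $M=(k_j,r_j)_{j\le K}$ is unknown. The regret $\operatorname{Reg}_T$ is the expected total reward of the best policy that knows the model and the initial distributions, minus that of the learner. Both receive the same feedback. Let $\operatorname{Reg}^*(K,\tau,T)$ be the minimax regret over models with $\max_j\tau_j\le\tau$, where $\tau=\infty$ means no restriction.

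For finite $\tau$, our benchmark is within $\tilde O(\tau)$ of $T$ times the optimal average reward, which is the benchmark of Ortner et al. (see Appendix B).

### 3.2 Most Uncertain Policy with Pauses (Pause-MUP) Algorithm

The algorithm uses the grid of positively correlated models whose parameters are multiples of $T^{-4}$ in $(0,1)$. It rounds each reward randomly to $\{0,1\}$.

Two observations of arm $j$ made $n$ steps apart, the first of which is $x$, form a *transition sample of type* $(x,n)$. Its outcome is Bernoulli with mean $P_j^n(x,1)$, where $P_j$ is the transition matrix. For each arm, the algorithm keeps a list of transition samples and one list of rewards per state.

A parameter $k_j$ or $r_j(x)$ is *plausible* if its log-likelihood on each of its lists is within $b_0=20\log T$ of the maximum over the grid. The confidence set $\mathcal M$ is the product of the sets of plausible parameters, or the whole grid if this product is empty. The *width* $w$ of a sample is the largest KL divergence between its laws under two models in $\mathcal M$.

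The algorithm works in rounds, each containing $H$ *planned steps*. Let $\pi_M$ be a deterministic policy that is optimal for these steps in model $M$ and depends only on observed states. Let $\beta(\pi)$ be the total width of the samples that $\pi$ generates in these steps. The *most uncertain policy* is $\pi_{M'}$, where
$$M'\in\arg\max_{M\in\mathcal M}\ \mathbb E_M\min\{1,\beta(\pi_M)\}.\tag{1}$$

> **Algorithm 1: Pause-MUP**
>
> **Input:** $T$ and $\tau$. Set $H=\lceil\sqrt{\tau T/K}\rceil$.
>
> **In each round:**
> 1. Pull arbitrary arms for $\lceil 10\tau\log T\rceil$ steps and discard the observations.
> 2. Compute $\mathcal M$ and solve (1), with every arm starting from its stationary law.
> 3. Run $\pi_{M'}$ for $H$ steps. Store the rewards and the transitions between consecutive pulls of each arm. The first pull of an arm is a sample with $n=\infty$.

### 3.3 Regret Bounds for the Pause-MUP Algorithm

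**Theorem 1.** *If $\max_j\tau_j\le\tau$, then Pause-MUP satisfies $\operatorname{Reg}_T=\tilde O(\sqrt{K\tau T})$.*

All proofs are given in the supplementary material. The notation $\tilde O$ hides only absolute constants and powers of $\log T$. For $\tau=1$, the theorem recovers the rate for i.i.d. arms. Each arm contributes only a polylogarithmic amount to the sum of the widths, although it may be observed at up to $T$ different lags.

## 4 Restless Bandits with Arbitrarily Slow Arms

### 4.1 Problem Formalism

We now drop the bound on the relaxation times, so pausing no longer restores a known situation. We rely instead on the low price of information. For any finite horizon of at most $T$ steps, let $V_t$ be the optimal expected reward from step $t$ on, given the history before step $t$.

**Lemma 1.** *There is $c_0=O(\log^2T)$ such that the following hold in every model.*

*(a) Any single action, including idling, is suboptimal by at most $c_0$.*

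*(b) A free look at the current state of one arm raises $V_t$ by at most $c_0$ in expectation. Hence a free look at all arms is worth at most $C=Kc_0$.*

### 4.2 Most Uncertain Policy with Sweeps (Sweep-MUP)

Sweep-MUP replaces the pause by a *sweep*, which pulls every arm once. It runs several copies in rotation, so that each copy decides on the basis of slightly old data.

> **Algorithm 2: Sweep-MUP**
>
> **Input:** $T$. Set $H=\lceil\sqrt T\rceil$, $N=H+K$, and $D=\lceil c\log T\rceil$ for a large constant $c$.
>
> **In round $e$, using only the lists of copy $e \bmod D$:**
> 1. Pull arms $1,\dots,K$.
> 2. Compute $\mathcal M$ and solve (1), with all policies and expectations starting from the outcome of this sweep.
> 3. Run $\pi_{M'}$ for $H$ steps. Store the rewards and the transitions between consecutive pulls of each arm within the round.
> 4. When they become available, store each arm's transitions from sweep $e$ to sweep $e+1$ and from sweep $e+1$ to sweep $e+2$ in a separate list. These are the *sweep samples* of round $e$.

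### 4.3 Regret Bounds of the Sweep-MUP

**Theorem 2.** *For all positively correlated two-state arms, Sweep-MUP satisfies $\operatorname{Reg}_T=\tilde O(K\sqrt T)$.*

The proof rests on a dichotomy for each arm.

- If the rates of arm $j$ are known to relative accuracy about $\tau_j/\sqrt T$, the remaining error shifts the values of all good policies by almost the same amount.
- If they are not, then either the arm's state matters little, or good policies observe the arm in a way that quickly reveals the error.

A substitution argument shows that few important arms are in their good state at any one time. This gives the sharp dependence on $K$.

## 5 Illustrative Results

A channel access example shows that neither bound can be improved. Each channel pays $1$ when free and $0$ when busy, and a free spell lasts $L$ steps on average. Most channels are free a fraction $1/L$ of the time, but about $L\log T$ unknown channels are free slightly more often. A device needs about that many channels in rotation, because a busy channel takes time to recover. It must therefore identify many good channels, and each observation carries little information. This example yields the following bound.

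**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $K,T\ge2$ and $\tau\in[1,\infty]$,*
$$\operatorname{Reg}^*(K,\tau,T)\ge \frac{c}{\log T}\min\Big\{T,\sqrt{K\min\{K,\tau\}\,T}\Big\}.$$
*This holds even if the rewards are known.*

Theorems 1–3 together determine the minimax regret. For $T\ge K\min\{K,\tau\}$ it is as follows.

| Relaxation time | Minimax regret | Attained by |
|---|---|---|
| $1\le\tau\le K$ | $\tilde\Theta(\sqrt{K\tau T})$ | Pause-MUP |
| $K\le\tau\le\infty$ | $\tilde\Theta(K\sqrt T)$ | Sweep-MUP |

## 6 Conclusions

We determined the minimax regret of restless bandits with positively correlated two-state arms, up to logarithmic factors. Slower arms are harder to learn until the relaxation time reaches the number of arms, and no harder beyond that point. Our proofs do not cover negatively correlated arms or larger state spaces, and they do not provide computationally efficient algorithms.

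# Supplementary Material

## A Preliminaries

We write $f\lesssim g$ for $f=\tilde O(g)$. The symbols $O$ and $\Omega$ hide absolute constants only. For the upper bounds we may assume that $T$ is large and $K\le T$. We may also assume that the true model lies on the grid, since rounding changes the law of all paths and rounded rewards by $O(T^{-2})$ in total variation. We label the states so that $r_j(1)\ge r_j(0)$ in the true model, and we drop the index $j$ when it is clear.

**Refreshes.** At each step, an arm is *refreshed* with probability $\gamma$, meaning that its state is redrawn from $\mathrm{Bernoulli}(\nu)$. Otherwise it keeps its state. Hence
$$P^n(x,1-x)=k(x)m(n),\qquad m(n)=\sum_{i<n}\lambda^i\in\big[\tfrac12\min\{n,\tau\},\ \min\{n,\tau\}\big].$$
In the analysis a policy may idle, earning and observing nothing. When we construct a strategy for comparison, we also let a pull reveal the arm's whole past, including its refreshes. Neither convention changes any optimal value.

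A *flip* is a change of state. A *gap* is the interval between consecutive observations of an arm, and it has the type $(x,n)$ of the corresponding sample.

**Hellinger distance.** Let $h^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. Then $h^2\le\mathrm{KL}$. For a single sample under grid models we also have $\mathrm{KL}\lesssim h^2$, because all probabilities are at least $T^{-4}$. Writing $P-Q=2\sqrt Q(\sqrt P-\sqrt Q)+(\sqrt P-\sqrt Q)^2$ gives
$$|\mathbb E_Pf-\mathbb E_Qf|\le2h\sqrt{\mathbb E_Qf^2}+h^2\|f\|_\infty,\tag{2}$$
$$\mathbb E_Pf\le2\mathbb E_Qf+2h^2\|f\|_\infty\qquad\text{if }f\ge0.\tag{3}$$

**Proof of Lemma 1.** Let $b$ be the product law of $X_t$ given the history. Idling has value $V_{t+1}(bP)$, and $V_t(b)\le1+V_{t+1}(b)$.

After idling, define virtual arms that have state $X_t$ at time $t+1$ and share all later refreshes with the real arms. Run on them the optimal policy for $V_{t+1}(b)$, pulling the corresponding real arms.

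Virtual and real arm $j$ differ at time $t+1+u$ only if the real arm flipped on entering step $t+1$ and the virtual arm stayed constant for $u$ steps. Given all virtual paths, the flip has probability $k_j(X^j_t)$. If $k_j(X^j_t)>2\log T/u$, the virtual arm stays constant with probability at most $T^{-2}$. So the pulled arm differs from its virtual copy with probability at most $2\log T/u+KT^{-2}$.

Summing over $u$ shows that idling loses $O(\log^2T)$. Any pull is at least as good as idling, which proves (a).

For (b), a player who gets a free look at arm $j$ loses at most $c_0$ by idling next. A player without the look obtains the same information by pulling $j$. ∎

Let $R(\pi)\in[0,H]$ be the sum of $r_j(X_t^j)$ over the pulls of $\pi$ in the planned steps $1,\dots,H$. Let $\Delta(\pi)=V_1-\mathbb ER(\pi)$. Let $g_t(X_t)$ be the optimal value from step $t$ for a player who is told $X_t$, with $g_t=0$ for $t>H$. Define
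$$U_t=g_t(X_t)-\mathbb E[\text{reward of }\pi\text{ from step }t\mid X_t,\text{history}].$$
The informed player can imitate $\pi$, so Lemma 1 gives
$$U_t\ge0,\qquad \mathbb EU_t\le C+\Delta(\pi).\tag{4}$$

**Lemma 2.** *With probability at least $1-1/T$, the true model always lies in $\mathcal M$, and every list satisfies*
$$\sum_{\text{rounds}}\min\{1,\text{total width of the samples added in the round}\}\lesssim1.$$

*Proof.* Let $\mathcal L$ be the log-likelihood of a list and $\theta^*$ the true parameter. Let $h_\theta(i)$ be the Hellinger distance between $\theta$ and $\theta^*$ on sample $i$. Both
$$e^{\mathcal L(\theta)-\mathcal L(\theta^*)}\qquad\text{and}\qquad e^{(\mathcal L(\theta)-\mathcal L(\theta^*)+\sum_ih_\theta^2(i))/2}$$
are nonnegative supermartingales. By Ville's inequality and a union bound, with the stated probability $\theta^*$ is always plausible and every plausible $\theta$ has $\sum_i h_\theta^2(i)\le3b_0$.

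In each round, retain the samples up to and including the one at which their total width reaches $1$. For a retained sample $i$, let $\theta_i$ be the plausible parameter that maximizes $h_\theta(i)$. Then $w_i\lesssim h^2_{\theta_i}(i)$, and the earlier retained samples satisfy $\sum_{l<i}h^2_{\theta_i}(l)\le3b_0+1$.

Restrict attention to one initial state and one outcome. Let $p(n)$ and $p_i(n)$ be the probabilities of this outcome at lag $n$ under $\theta^*$ and $\theta_i$. For rewards these are constant in $n$. Put $e_i=(\sqrt{p_i}-\sqrt p)^2$.

Fix $\zeta\in[1/T,1]$. Place each sample with $e_i(n_i)>\zeta$ in the first bucket whose current members satisfy $\sum_le_i(n_l)\le\zeta$. At most $(3b_0+1)/\zeta+1$ buckets are used. It suffices to show that each has size $\lesssim1$, since integrating over $\zeta$ then gives $\sum_ie_i(n_i)\lesssim1$.

Put $y_i=p_i-p$ and $\psi=\sqrt\zeta(2\sqrt p+\sqrt\zeta)$. Within a bucket,
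$$\sum_{l<i}\frac{y_i(n_l)^2}{\psi(n_l)^2}\le1,\qquad\frac{|y_i(n_i)|}{\psi(n_i)}\ge\frac13.$$
Each $y_i$ is a bounded combination of a constant and two geometric sequences. On a dyadic range of $n$, a sequence $\lambda^n$ is either below $T^{-10}$ or within $T^{-10}$ of a Taylor polynomial of degree $O(\log T)$. So there are fixed features $\phi(n)$ of dimension $O(\log^2T)$, for $n\in\{1,\dots,T,\infty\}$, such that
$$y_i(n)=\langle u_i,\phi(n)\rangle+O(T^{-10}).$$
Choosing an orthonormal basis gives $\|\phi(n)\|\le1$ and $\|u_i\|^2=O(T)$.

Let $x_l=\phi(n_l)/\psi(n_l)$ and $G_i=I/T+\sum_{l<i}x_lx_l^\top$. Then $u_i^\top G_iu_i=O(1)$ and $|\langle u_i,x_i\rangle|\ge1/4$, so $x_i^\top G_i^{-1}x_i=\Omega(1)$. Each member of the bucket therefore multiplies $\det G_i$ by $1+\Omega(1)$. Since $\|x_l\|\le T$, the determinant grows by at most $T^{O(\log^2T)}$ in total. ∎

Fix a round in which $\mathcal M$ contains the true model. Let $\xi$ be the true expectation of $\min\{1,\beta(\pi_{M'})\}$, given everything before the planned steps. Let $\bar\pi_M$ follow $\pi_M$ until its accumulated width reaches $1$, and idle afterwards.

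**Lemma 3.** *Let $M\in\mathcal M$. Under every model in $\mathcal M$, both $\mathbb E\beta(\bar\pi_M)$ and the probability that $\bar\pi_M$ stops are $\lesssim\xi$. The laws of its observations under any two models in $\mathcal M$ satisfy $h^2\lesssim\xi$.*

*Proof.* A single width is $\lesssim1$. So $f=\min\{1,\beta(\pi_M)\}$ satisfies $\beta(\bar\pi_M)\lesssim f$, and $f$ is a function of the observations of $\bar\pi_M$. By the chain rule for KL, the laws of these observations under $M_1,M_2\in\mathcal M$ satisfy $h^2\lesssim\mathbb E_{M_1}f$. By (3), $\mathbb E_{M_2}f\lesssim\mathbb E_{M_1}f$. Applying this to $\pi_M$, then using (1), and then applying it to $\pi_{M'}$ gives $\mathbb E_{M_1}f\lesssim\xi$. ∎

## B Proof of Theorem 1

Assume $T\ge K\tau$, since otherwise the bound is trivial. With probability at least $1-T^{-2}$, every arm is refreshed in every pause. We may therefore treat the planned steps as starting from stationarity.

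A player with one belief can imitate a player with another, using virtual arms that share the real refreshes. Once every arm has been refreshed, the virtual and real arms agree. So the optimal values of any two beliefs differ by at most $C_\tau=O(\tau\log 2K)$, and (4) holds with $C_\tau$ in place of $C$. This also proves the remark in Section 3.1, because $T$ times the optimal average reward lies between the smallest and largest $T$-step values.

Let $r_t$ be the $t$-th summand of $R(\pi)$. Its covariance with the later rewards is
$$\operatorname{Cov}\big(r_t,\ g_{t+1}(X_{t+1})-U_{t+1}\big)\le2C_\tau+\Delta(\pi).$$
Hence $\operatorname{Var}R(\pi)\lesssim H(\tau+\Delta(\pi))$ in the true model.

Let $A$ and $B$ be the stopped optimal policies of the true model and of $M'$. By Lemma 3, each is $\tilde O(H\xi)$-optimal in its own model. For $\pi\in\{A,B\}$, inequality (2) shows that replacing the true transitions by those of $M'$ changes $\mathbb ER(\pi)$ by
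$$\lesssim\sqrt{\xi H(\tau+\Delta(\pi))}+H\xi.$$
Replacing the rewards changes it by $\lesssim\sqrt{H\xi}$, by the Pinsker and Cauchy–Schwarz inequalities. It follows that $\Delta(\pi_{M'})\le\Delta(B)\lesssim\tau+H\xi$.

Apart from $\Delta(\pi_{M'})$, each round costs $\lesssim\tau$ for the pause and for the benchmark's better initial information. Lemma 2 gives $\sum\mathbb E\xi\lesssim K$. Therefore $\operatorname{Reg}_T\lesssim\tau T/H+HK\lesssim\sqrt{K\tau T}$. ∎

## C Proof of Theorem 2

### C.1 Reduction to one round

Assume $K\le\sqrt T$, so that $N\le2H$. The first $D$ rounds and the last three cost $\lesssim H$. Fix any other round, and number its planned steps $1,\dots,H$.

Let $\mathcal F$ be the entire past up to the completion of the last sample held by the current copy. By Lemma 2 we may assume that $\mathcal M$ contains the true model. Let $\alpha=\sum_j\alpha_j$ be the total width of the round's sweep samples, and put
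$$\varepsilon^2=\xi+\mathbb E[\alpha\mid\mathcal F,\text{sweep}].$$
Each arm has only two sweep samples per round, so Lemma 2 gives $\sum_{\text{rounds}}\mathbb E\varepsilon^2\lesssim K$.

The benchmark earns at most $K+\mathbb Eg_1(X_1)\le K+C+\mathbb EV_1$ in the round. It is therefore enough to prove
$$\mathbb E[\Delta(\pi_{M'})\mid\mathcal F]\lesssim K+H\,\mathbb E[\varepsilon^2\mid\mathcal F],\tag{5}$$
which sums to $\operatorname{Reg}_T\lesssim KT/H+HK\lesssim K\sqrt T$.

**Classes of arms.** Using the true parameters, call an arm *fast* if $\tau_j\le8$, *frozen* if $\tau_j>8N$, and *regular* otherwise.

Group the regular arms with $\nu_j\ge1/K$ according to $(\lfloor\log_2\tau_j\rfloor,\lfloor\log_2\nu_j\rfloor)$. In a group with $\nu_j\in[q,2q)$, the $\lceil c\log T/q\rceil$ arms with the largest $r_j(1)$ are *essential*, where $c$ is a large constant. Any further arms of the group are *redundant*. Regular arms with $\nu_j<1/K$ are also essential. Thus
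$$\sum_{j\text{ essential}}\nu_j=O(\log^3T).\tag{6}$$

Let $\Lambda$ be a large multiple of $\log^3T$, and let $\mu$ be a small multiple of $1/(\Lambda N\log T)$. An essential arm is *resolved* if all its plausible parameters $k'$ satisfy $|k'(x)/k(x)-1|\le\mu\tau$ for both $x$. All these classes are determined by $\mathcal F$.

**Typical paths.** By the choice of $D$, given $\mathcal F$ the regular arms are stationary from time $-9N$ on, up to total variation $T^{-100}$. Each of the following then fails with probability at most $T^{-50}$.

- **(T1)** At all times in the round, $\sum_{j\text{ essential}}\tau_jk_j(X_t^j)\le\Lambda$.
- **(T2)** $\sum_{j\text{ essential}}\tau_jF_j\le4\Lambda N$, where $F_j$ counts the flips of arm $j$ in the round.
- **(T3)** In each group with redundant arms, at all times in the round, at least a fraction $q/2$ of the essential arms are in state $1$.

Statements (T1) and (T3) are Chernoff bounds. The terms in (T1) lie in $[0,1]$ and have means $2\nu_j(1-\nu_j)$. Statement (T2) is the martingale Chernoff bound, with increments at most $8N$ and, under (T1), compensator at most $\Lambda N$.

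All quantities below are bounded by a small fixed power of $T$. We omit error terms caused by these failures, whose expectation given $\mathcal F$ is negligible.

### C.2 Changing the model in four stages

Condition on $\mathcal F$ and the sweep. Primes denote the parameters of $M'$. Let $J$ consist of the fast arms, the redundant arms, the unresolved essential arms, and the frozen arms with $\gamma'>1/N$.

Starting from the true model $M^0$, we obtain $M^1,M^2,M^3$ and $M^4=M'$ by successively giving primed values to:

1. the transitions of the arms in $J$;
2. the transitions of the resolved arms;
3. the transitions of the remaining frozen arms;
4. the rewards.

All these models lie in $\mathcal M$. We write $\mathbb E^i$ and $\Delta^i$ for expectation and suboptimality in $M^i$. Let $A^i=\bar\pi_{M^i}$, $B=A^4$ and $Z^i=R(A^i)-R(B)$. We will prove, for $i=0,\dots,3$, that
$$|\mathbb E^{i+1}Z^i-\mathbb E^iZ^i|\le\tfrac12\big(\Delta^i(A^i)+\Delta^i(B)\big)+\tilde O\big(K+H\varepsilon^2+\mathcal V/H\big).\tag{7}$$
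Here $\mathcal V$ is a variance defined in Section C.5. We will also prove
$$\mathbb E[\mathcal V\mid\mathcal F]\lesssim HK+H^2\,\mathbb E[\varepsilon^2\mid\mathcal F].\tag{8}$$

These two statements imply (5). Indeed, $\mathbb E^iZ^i=\Delta^i(B)-\Delta^i(A^i)$, $\mathbb E^{i+1}Z^i\le\Delta^{i+1}(B)$, and $\Delta^i(A^i)\lesssim H\varepsilon^2$ by Lemma 3. So (7) gives
$$\Delta^i(B)\le2\Delta^{i+1}(B)+\tilde O(K+H\varepsilon^2+\mathcal V/H).$$
We iterate this, use $\Delta^0(\pi_{M'})\le\Delta^0(B)$, and apply (8).

For $i=3$, (7) holds because changing the rewards moves each value by $\lesssim\varepsilon\sqrt H$. The cases $i=1,2$ use the policy-independent baseline
$$W=\sum_{t=1}^H\big(g_t(X_t)-\mathbb E[g_{t+1}(X_{t+1})\mid X_t]\big).$$

**Lemma 4.** *In any model, $\mathbb E(W-R(\pi))^2\lesssim H(K+\Delta(\pi))$.*

*Proof.* The $t$-th summand $y_t$ of $W-R(\pi)$ lies in $[-C-1,1]$, and $\mathbb E[\sum_{u\ge t}y_u\mid X_{\le t}]=U_t\ge0$. In particular $\mathbb E\sum y_t\ge0$, so $\mathbb E\sum|y_t|\le2H$. By (4),
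$$\mathbb E\Big(\sum_t y_t\Big)^2=\sum_t\mathbb E[y_t^2+2y_tU_{t+1}]\le2(C+1)H+2H(C+\Delta(\pi)).\qquad∎$$

### C.3 Frozen arms

Let a frozen arm have state $x$ in the sweep. For $y\in\{0,1\}$, put $f_y=P^N(y,1-y)$ and $h_y=|\sqrt{f'_y}-\sqrt{f_y}|$. Its two sweep samples give
$$\mathbb E\alpha_j\ge h_x^2+f_xh_{1-x}^2.$$

Suppose first that $\gamma'>1/N$. Then $f'_0+f'_1\ge1-1/e$, while $f_0+f_1\le1/8$. So $\max_yh_y=\Omega(1)$, and
$$\mathbb EF_j=O(f_x)=O(\mathbb E\alpha_j).\tag{9}$$

Suppose now that $\gamma'\le1/N$. Then $m(N)$ and $m'(N)$ lie in $[N/2,N]$. Since $f_0+f_1=1-\lambda^N$,
$$|m'(N)/m(N)-1|=O(N|\gamma'-\gamma|)=O(h_0+h_1).$$
From $k(y)=f_y/m(N)$ we get
$$N\big(\sqrt{k'(y)}-\sqrt{k(y)}\big)^2=O\big(h_y^2+f_y(h_0^2+h_1^2)\big).$$
In expectation, the arm spends at most $N$ steps in state $x$ and at most $Nf_x$ in state $1-x$. By the chain rule, the KL divergence between the two laws of its entire path is $\lesssim\mathbb E\alpha_j$.

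Thus the path laws of $M^2$ and $M^3$ satisfy $h^2\lesssim\varepsilon^2$. Applying (2) to $Z^2$, and bounding its second moment by Lemma 4, proves (7) for $i=2$.

### C.4 Resolved arms

Define $W$ and $U_t$ in the model $M^1$, and set $U_t=U_1$ for $t\le0$. Fix $\pi\in\{A^1,B\}$ and let $Y=W-R(\pi)$. Since $W$ cancels in $Z^1$, it suffices to show
$$|\mathbb E^2Y-\mathbb E^1Y|\le\tfrac12\Delta^1(\pi)+\tilde O(K+H\varepsilon^2).\tag{10}$$

**Step 1: expansion over transitions.** Order lexicographically the transitions $(t,j)$ that follow each arm's sweep pull. Let
$$\partial_{t,j}=\mathbb E^1[Y\mid\text{earlier transitions},X_t^j=1]-\mathbb E^1[Y\mid\text{earlier transitions},X_t^j=0].$$
Telescoping the Doob martingale of $Y$ gives
$$|\mathbb E^2Y-\mathbb E^1Y|\le\mathbb E^2\Sigma,\qquad \Sigma=\sum_{j\text{ resolved}}\sum_t|k'_j-k_j|(X^j_{t-1})\,|\partial_{t,j}|.$$

The resolved arms have their true law under $M^1$. Let $\mathcal T$ be the event that (T1) and (T2) hold with the sums restricted to these arms and to times from their sweep pulls on. On $\mathcal T$, the log-likelihood ratio of $M^2$ to $M^1$ is at most
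$$\sum_j\mu\tau_j\Big(F_j+2\sum_tk_j(X^j_t)\Big)\le6\mu\Lambda N\le\log2.$$
If the likelihood ratio is stopped when (T1) first fails, its second moment is at most $\exp(O(\mu^2N^2\Lambda))\le2$. Hence $\mathbb P^2(\mathcal T^c)\le\sqrt{2\mathbb P^1(\mathcal T^c)}$, which is negligible. So $\mathbb E^2\Sigma\le2\mathbb E^1\Sigma$ up to a negligible term. From now on we work under $M^1$.

**Step 2: splitting each term.** Fix $(t,j)$. Let $x$ be the last state of arm $j$ observed before step $t$, and let $u\ge1$ be its age. Given the history, let $p=\mathbb P(X_t^j=1)$ and $q=\mathbb P(X_t^j\ne x)=k(x)m(u)$. Put
$$\eta_x=|k'(x)/k(x)-1|\le\mu\tau,\qquad n_x=\eta_x/(8\mu)\le\tau/8.$$
Call a gap starting from $x$ *short* if it is completed in the planned steps with length at most $n_x$. Let $f$ be the probability, given the history, that the current gap is short. We split off from $\Sigma$ the part
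$$\Sigma_1=\sum_{t,j} f\,\mathbf 1\{X^j_{t-1}=x\}\,\eta_xk(x)\,|\partial_{t,j}|.$$

Since $|\gamma'-\gamma|\le\mu$, a short gap of length $n$ satisfies $|\log(m'(n)/m(n))|\le2n\mu\le\eta_x/4$. Its flip probability $k(x)m(n)$ therefore has relative error $\Omega(\eta_x)$, and its width is $\Omega(\eta_x^2k(x)n)$. This gives $\mathbb E\sum f\eta_x^2k(x)\lesssim\varepsilon^2$.

Orthogonality of martingale increments gives $\mathbb E\sum k(X_{t-1}^j)\partial_{t,j}^2\le2\mathbb EY^2$. By Cauchy–Schwarz and Lemma 4,
$$\mathbb E\Sigma_1\lesssim\varepsilon\sqrt{H(K+\Delta^1(\pi))}.\tag{11}$$

For the remainder, note that $\partial_{t,j}$ is a difference of two conditional expectations of $U_t\ge0$. Given the history, these do not depend on the unobserved path of arm $j$. Hence
$$q(1-q)\,\mathbb E[|\partial_{t,j}|\mid\text{history}]\le\mathbb E[|X_t^j-p|\,U_t\mid\text{history}].$$
Given the history, we also have
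$$\mathbb P(X^j_{t-1}\ne x)\le q,\qquad k(1-x)\le\gamma(1-q),$$
$$\mathbb P(X^j_{t-1}=x)\le2(1-q),\qquad k(x)\le2q/\min\{u,\tau\}.$$
Combining these bounds, and using $\eta_x/u\le8\mu$ for $u>n_x$, we obtain
$$\mathbb E[\Sigma-\Sigma_1]\le\mathbb E\sum_{t,j}\omega_{t,j}|X_t^j-p|\,U_t,\qquad \omega_{t,j}=37\mu+\frac{4\eta_x(1-f)}{u}\mathbf 1\{u\le n_x\}.\tag{12}$$

**Step 3: the weights are small.** An arm has at most $N/n_x+1$ gaps from $x$ that are not short, counting the unfinished one. Therefore
$$\mathbb E\sum_{t,j}\omega_{t,j}=O(K\mu N\log T)=O(K).$$

If $X_t^j=x$, then $|X_t^j-p|\le k(X_t^j)\min\{u,\tau\}$. Otherwise the current gap contains a flip, and $|X_t^j-p|\le\min\{1,\tau k(X_t^j)+\lambda^u\}$. Consequently, on $\mathcal T$,
$$\sum_{t,j}\omega_{t,j}|X_t^j-p|=O(\mu\log T)\sum_j\tau_j\Big(F_j+\sum_tk_j(X_t^j)\Big)\le\frac1{32}.\tag{13}$$
The choice of $\mu$ also ensures $\omega_{t,j}\le1/16$.

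**Step 4: random inspections.** Consider a player who is told all paths up to time $1$ and follows $\pi$. At each $(t,j)$, she takes a free look at $X_t^j$ with probability $16\omega_{t,j}$. After a look, she raises an alarm with probability $|X_t^j-p|$. Here $\omega_{t,j}$ and $p$ are computed from the history of $\pi$ alone.

At the time $\theta$ of the first alarm, or at time $1$ if the alarm is earlier, she is told the full state and plays optimally from then on. Her expected reward is $\mathbb ER(\pi)+\mathbb E[U_\theta\mathbf 1\{\theta\le H\}]$. By Lemma 1, it is at most $V_1+2C+16c_0\,\mathbb E\sum\omega_{t,j}$.

Given paths in $\mathcal T$, (13) shows that the first alarm occurs at $(t,j)$ with probability at least $8\omega_{t,j}|X_t^j-p|$. So the right side of (12) is at most $\Delta^1(\pi)/8+\tilde O(K)$.

Combining this with (11) and Step 1 proves (10), and hence (7) for $i=1$.

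### C.5 The arms in J

Use the values $V_t$ of the true model, and fix $\pi\in\{A^0,B\}$. Suppose step $t$ pulls arm $j$, which is in state $1$ with conditional probability $p$. Then
$$d_t=r_t+V_{t+1}-\mathbb E^0[r_t+V_{t+1}\mid\text{history}]=(X_t^j-p)\sigma_t$$
for a predictable $\sigma_t$ with $|\sigma_t|\le H$. On idle steps $d_t=0$. We have
$$R(\pi)=V_1+\sum_td_t-\sum_t\delta_t,$$
where $\delta_t\in[0,c_0]$ is the suboptimality of the $t$-th action and $\mathbb E^0\sum\delta_t=\Delta^0(\pi)$.

Let $v_t=p(1-p)\sigma_t^2$ if an arm in $J$ is pulled, and $v_t=0$ otherwise. Define $\mathcal V$ as the sum of $\mathbb E^0\sum_tv_t$ over the two policies.

Let $\theta$ be the last step at which the running sum of $v_t$ is at most $H^2$. Write $R(\pi)=V_1+\sum_{t\le\theta}d_t+G$. Then
$$G=-\sum_{t\le\theta}\delta_t+\sum_{t>\theta}r_t-V_{\theta+1}.$$
So $|G|\lesssim H$. Markov's inequality gives $\mathbb P^0(\theta<H)\le\mathcal V/H^2$, and hence $\mathbb E^0G^2\lesssim H\Delta^0(\pi)+\mathcal V$. By (2),
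$$|\mathbb E^1G-\mathbb E^0G|\lesssim\varepsilon\sqrt{H\Delta^0(\pi)+\mathcal V}+H\varepsilon^2.$$

The stopped sum of the $d_t$ has mean zero under $M^0$. Under $M^1$, only pulls of arms in $J$ contribute to its mean. We apply (2) to each such pull, then Cauchy–Schwarz, and then (3) to $\sum_{t\le\theta}v_t\le H^2$. This gives
$$\Big|\mathbb E^1\sum_{t\le\theta}d_t\Big|\lesssim\varepsilon\sqrt{\mathcal V+H^2\varepsilon^2}+H\varepsilon^2.$$
The last two displays prove (7) for $i=0$. It remains to prove (8).

### C.6 An unresolved arm has informative gaps

For a regular arm, define two families of gap types.

- $\mathcal G_1$ contains $(1,n)$ for $n\le\tau/2$.
- $\mathcal G_2$ contains $(0,n)$ for all $n$. If $\nu>1/2$, it also contains $(1,n)$ for $n>\tau$.

**Lemma 5.** *For an unresolved essential arm, at least one of these families is informative, in the sense that each of its types $(x,n)$ satisfies $\tau^2p(1-p)\lesssim H^2w$, where $p=P^n(x,1)$.*

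*Proof.* Put $\delta=\mu\tau$. In this proof, primes denote a plausible parameter for which one rate has relative error greater than $\delta$. Since $1/\mu\lesssim H$, it suffices to show that one outcome probability of each type in the family has relative error $\Omega(\delta)$.

Fix small constants $c_1\ll c_2\ll1$. If every $P^n(1,0)$ with $n\le\tau/2$ has relative error at least $c_1\delta$, then $\mathcal G_1$ is informative. Otherwise, fix $n_1\le\tau/2$ for which the error is smaller. We show that $\mathcal G_2$ is informative.

*Case 1: $|\gamma'/\gamma-1|\le c_2\delta$.* The ratio $m'(n)/m(n)$ lies between $1$ and $\gamma/\gamma'$, so it equals $1+O(c_2\delta)$. By the choice of $n_1$, the rate $k(1)$ has relative error $O(c_2\delta)$. So $k(0)$ has relative error greater than $\delta$. Its absolute error is $O(c_2\delta\gamma)$, which forces $\nu<1/2$. Every $P^n(0,1)=k(0)m(n)$ then has relative error at least $\delta/2$.

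*Case 2: $\gamma'>(1+c_2\delta)\gamma$.* Let $Q(n)=(1-\lambda'^n)/(1-\lambda^n)\ge1$. The derivative of $\log(1-e^{-\rho n})$ with respect to $\log\rho$ is $\rho n/(e^{\rho n}-1)$, which is positive and strictly decreasing in $n$. Integrating from $\rho=-\log\lambda$ to $-\log\lambda'$ gives
$$Q(n)\ge1+\Omega(c_2\delta)\quad(n\le\tau),\qquad \frac{Q(n)}{Q(n_1)}\le1-\Omega(c_2\delta)\quad(n>\tau).$$
For $n>\tau$ we also have $\lambda'^n/\lambda^n\le1-\Omega(c_2\delta)$.

The choice of $n_1$ means that $(1-\nu')Q(n_1)=(1\pm c_1\delta)(1-\nu)$. Hence $\nu'\ge\nu+\Omega(\delta)(1-\nu)$. The probability $P^n(0,1)$ changes by the factor $Q(n)\nu'/\nu$. This factor is $1+\Omega(\delta)$ if $\nu\le1/2$ or $n\le\tau$.

For $n>\tau$, the probability $P^n(1,0)$ changes by the factor $(1\pm c_1\delta)Q(n)/Q(n_1)\le1-\Omega(\delta)$. The same bound then holds for $P^n(0,0)=P^n(1,0)+\lambda^n$. This covers all of $\mathcal G_2$.

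*Case 3: $\gamma'<(1-c_2\delta)\gamma$.* The argument of Case 2 applies with every change reversed. ∎

### C.7 Proof of the variance bound (8)

Expectations are now under the true model and conditional on $\mathcal F$ only. Define the *stake* of arm $j$ by
$$z^j_t=g_t(1,X_t^{-j})-g_t(0,X_t^{-j}).$$
This process is independent of arm $j$. Imitation with a virtual arm that shares the real refreshes shows that $0\le z_t^j\le\min\{\tau_j,H\}$.

Let $I_t=\mathbb E[g_t(X_t)\mid\text{history}]-V_t\in[0,C]$. Its conditional drift is at least $-1$. Telescoping $I_t^2$ therefore gives
$$\mathbb E\sum_t\operatorname{Var}(I_{t+1}\mid\text{history})\le C^2+2CH\lesssim HK.$$
When arm $j$ is pulled, $\sigma_t$ equals $r_j(1)-r_j(0)+\lambda_j\mathbb E[z^j_{t+1}\mid\text{history}]$ minus the difference between the two possible values of $I_{t+1}$. So it suffices to bound $\mathbb E\sum_{j\in J}S_j$ by the right side of (8) for each $\pi\in\{A^0,B\}$, where
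$$S_j=\sum_{t:\ \pi\text{ pulls }j}p(1-p)(z_{t+1}^j)^2 .$$

The quantity $p(1-p)$ is at most the conditional probability of observing a change of state. Observed changes alternate in direction, so for a regular arm
$$\mathbb E\sum_{\text{pulls of }j}p(1-p)\le\nu+2\,\mathbb E\sum_{\text{gaps from }0}p.\tag{14}$$

**Fast and frozen arms.** The fast arms contribute $O(H)$ in total. Given the sweep, a frozen arm in $J$ contributes at most $H^2\mathbb EF_j=O(H^2\mathbb E\alpha_j)$, by (9).

**Redundant arms.** We claim that $z^j_t\lesssim1/\nu_j$, up to $H$ times the conditional probability that (T3) fails.

A player with $X_t^j=0$ imitates the optimal policy for $X^j_t=1$ using a virtual arm $j$. Place checkpoints every $\lceil\tau_j\rceil$ steps. The virtual arm evolves independently until the first checkpoint at which it agrees with the real arm, and follows the real arm afterwards. Each checkpoint succeeds with probability $\Omega(1)$. So the two merge within $O(\log T)$ checkpoints, except with negligible probability.

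At the first request for arm $j$ after each checkpoint, the player pulls $j$ and learns whether they have merged. Until they have, she answers the other requests for $j$ with an essential arm of the same group. She draws such arms at random until one is in state $1$, and keeps it until she sees it in state $0$. In state $1$ it pays at least $r_j(1)$.

By (T3), each search wastes $O(1/\nu_j)$ pulls in expectation. A substitute leaves state $1$ at rate at most $2/\tau_j$, so there are $O(\log T)$ searches in expectation. This proves the claim.

On gaps from $0$ we have $p\le\nu_j$. Since $\nu_j\ge1/K$, (14) gives $\mathbb ES_j\lesssim K(1+\mathbb E\#\{\text{pulls of }j\})$. The sum over redundant arms is $\lesssim HK$.

**Unresolved arms with $\nu\le1/2$ and $\mathcal G_2$ informative.** Use $z\le\tau$ and (14). By Lemma 5, the gaps from $0$ contribute $\lesssim H^2$ times their expected total width. The sweep finds state $0$ with probability at least $1/2$, and $P^N(0,1)=\Omega(\nu)$. So Lemma 5 also gives $\tau^2\nu\lesssim H^2\mathbb E\alpha_j$. These arms contribute $\lesssim H^2\mathbb E\varepsilon^2$ in total.

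**The other unresolved arms.** Put $\bar\nu=\nu(1-\nu)$. We first remove the dependence on $\pi$ by showing
$$\mathbb ES_j\lesssim\bar\nu HK+\bar\nu\sum_t\mathbb Ez_t.\tag{15}$$

Split time into $O(H/\tau)$ windows of length $\lceil\tau\rceil$, and condition on the paths of the other arms. In each window, the expected sum of $p(1-p)$ over the pulls of $j$ is $O(\bar\nu)$. For the first pull, bound it by the probability that the arm visits its rarer state in the window. For the later pulls, bound it by the expected number of flips. Thus
$$\mathbb ES_j=O(\bar\nu)\sum_{\text{windows}}\mathbb E\max_t z_t^2.$$

By Lemma 1, $\mathbb E[z_{t+n}\mid X_t^{-j}]\ge z_t-n-C$. Apply this for $n\le L/4$ at the first time in a window at which $z_t\ge L$, where $4C\le L\le\tau$. We obtain
$$\mathbb P(\max_t z_t\ge L)\le8L^{-2}\sum_t\mathbb Ez_t,$$
where the sum runs over this window and the next. Integrating over $L$ gives $\mathbb E\max z_t^2\lesssim\min\{\tau,C\}^2+\sum_t\mathbb Ez_t$. Summing over windows proves (15).

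Next, let $A$ be the unstopped optimal policy of the true model. Let $\Gamma_j$ be the sum of $p(1-p)$ over the completed gaps of $A$ on arm $j$ that lie in the informative family. We claim that
$$\bar\nu\sum_t\mathbb Ez_t\lesssim H(1+\bar\nu K)+\tau^2\mathbb E\Gamma_j.\tag{16}$$

Condition on the history of $A$ before step $t$, and let $p_t=\mathbb P(X_t^j=1)$. Let $V^x$ be the optimal value after also learning $X_t^j=x$, and let $\Phi^x\le V^x$ be the expected remaining reward of $A$ in that case. Let $\ell_t$ be the expected number of pulls of $j$ by $A$ before the next refresh, given $X_t^j=1$.

Lemma 1(b) gives $p_t(V^1-\Phi^1)\le c_0$. Imitating $A$ with a virtual arm started in state $1$ gives $V^0\ge\Phi^1-\ell_t$. Therefore
$$\mathbb E[z_t\mid\text{history}]\le C+V^1-V^0\le C+c_0/p_t+\ell_t.\tag{17}$$

*Suppose $\mathcal G_1$ is informative.* Multiply (17) by $p_t$, take expectations and sum over $t$. Independence gives $\nu\sum_t\mathbb Ez_t$ on the left.

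Refreshes are $\lesssim\tau$ steps apart, except with negligible probability. So $\sum_t\mathbb E[p_t\ell_t]$ is $\lesssim\tau$ times the expected number of pulls that see state $1$. All but $O(H/\tau)$ of these pulls begin a completed gap in $\mathcal G_1$. Each such gap has $p(1-p)=\Omega(k(1))=\Omega((1-\nu)/\tau)$. Multiplying the resulting inequality by $1-\nu$ gives (16).

*Suppose $\mathcal G_2$ is informative and $\nu>1/2$.* Let $E_t$ be the event that the arm is in state $0$ throughout $[t-\lceil\tau\rceil,t]$. It has probability $\Theta(\bar\nu)$, and it is independent of $z_t$, also given the history. Multiply (17) by $\mathbf 1_{E_t}$, take expectations and sum over $t$. We bound the three terms on the right.

The first term contributes $O(\bar\nu HC)$.

For the second term, $p_t\ge1/2$ in gaps from $1$, and $p_t=\Omega(\min\{1,u/\tau\})$ at age $u$ in gaps from $0$. So this term contributes $\lesssim H+\tau\,\mathbb E\#\{\text{gaps from }0\}$. All but $O(H/\tau)$ of these gaps are completed with length at most $\tau$, and then $p(1-p)=\Omega(1/\tau)$. The contribution is therefore $\lesssim H+\tau^2\mathbb E\Gamma_j$.

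For the third term, let $o_t$ be the wait until $A$ next pulls $j$, and set $\lambda^{o_t}=0$ if it never does. Given the history, $o_t$ is independent of the unobserved path of arm $j$, and $\ell_t\le\tau\,\mathbb E[\lambda^{o_t}\mid\text{history}]$.

On $E_t$, the current gap starts from $0$ or is longer than $\tau$, so it belongs to $\mathcal G_2$. At age $u$ of a gap from $x$, the conditional probability of $E_t$ is at most $(1-\nu)+\lambda^u\mathbf 1\{x=0\}$. A completed gap of type $(x,n)\in\mathcal G_2$ therefore contributes at most
$$\tau\big((1-\nu)m(n)+n\lambda^n\mathbf 1\{x=0\}\big)\lesssim\tau^2p(1-p).$$
To check the last inequality, note that $p(1-p)=\Omega(n/\tau)$ if $x=0$ and $n\le\tau$. If $n>\tau$, then $p(1-p)=\Omega(1-\nu+\lambda^n\mathbf 1\{x=0\})$, and $n\lambda^n\lesssim\tau(\lambda^n+1-\nu)$ because $1-\nu\ge T^{-4}$. This proves (16).

Finally, we sum (15) and (16) over these arms. By (6), the terms $H(1+\bar\nu K)$ total $\lesssim HK$. By Lemmas 5 and 3, the gaps completed by the time $A^0$ stops contribute $\lesssim H^2\mathbb E\varepsilon^2$ to $\sum_j\tau_j^2\mathbb E\Gamma_j$. The later gaps contribute at most
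$$\mathbb E\Big[\mathbf 1\{A^0\text{ stops}\}\sum_{j\text{ essential}}\tau_j^2F_j\Big]\lesssim H^2\,\mathbb E\varepsilon^2,$$
by (T2), the bound $\tau_j\le8N$, and Lemma 3. This proves (8), and with it Theorem 2. ∎

## D Proof of Theorem 3

Let $L=c_1\min\{\tau,K,T/K\}/\log T$ for a small constant $c_1$. If $L<4$, the claim follows from the $\Omega(\min\{T,\sqrt{KT}\})$ lower bound for i.i.d. Bernoulli arms (Auer et al., 2002), which are the case $\gamma_j=1$. Otherwise, put
$$\rho=\frac{c_2L\log T}{K},\qquad\delta^2=\frac{c_3L^2}{\rho T}.$$
Here $c_2$ is large, $c_3$ is small, and $c_1$ is small relative to both. Then $\rho$ is small and $\delta\le1$.

Draw independent $\theta_j\sim\mathrm{Bernoulli}(\rho)$, and call arm $j$ *special* if $\theta_j=1$. Give arm $j$ the parameters
$$r_j(x)=x,\qquad k_j(1)=1/L,\qquad\nu_j=(1+\delta\theta_j)/L,$$
and start it from stationarity. Then $2\le\tau_j\le L\le\tau$. Let $R_j$ and $B_j$ count the pulls of arm $j$ that see states $1$ and $0$, and let $R=\sum_jR_j$.

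**The benchmark.** With probability at least $1-1/T$, there are at least $\frac12c_2L\log T$ special arms. Visit them cyclically, staying on each until it shows $0$. With probability at least $1-1/T$, each arm is refreshed between all its consecutive visits.

Up to total variation $O(1/T)$, the visits are therefore i.i.d. Each contains one zero and, on average, $\nu_jL=1+\delta$ ones. By Wald's identity, the benchmark earns at least
$$T-\frac{T+O(L\log T)}{2+\delta}\ge\frac T2+\frac{\delta T}6-O(L\log T).\tag{18}$$

**The learner's reward.** Fix $\theta$ and an arm, and let $p$ be the conditional probability that its current state is $1$. Consider the process
$$R_j-\nu LB_j+L(p-\nu)_+,$$
which starts at $0$. If the arm is not pulled, the last term is multiplied by $\lambda$. If it is pulled, the expected gain plus the new last term equals
$$p-\nu L(1-p)+pL(1-1/L-\nu)=L(p-\nu).$$
So the process is a supermartingale, and $\mathbb E[R_j\mid\theta]\le(1+\delta\theta_j)\mathbb E[B_j\mid\theta]$. Since $\sum_j(R_j+B_j)=T$, we get
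$$\mathbb ER\le\frac T2+\frac\delta2\,\mathbb E\sum_j\theta_jR_j.\tag{19}$$

**The learner's information.** Let $\mathbb E_{j,0}$ and $\mathbb E_{j,1}$ denote expectation given $\theta_j=0$ and $\theta_j=1$. Consider the effect of changing $\theta_j$ on one pull of arm $j$.

- At a first pull, or after seeing $0$, we have $p=O(1/L)$, and $p$ changes by a relative amount $O(\delta)$.
- After seeing $1$, we have $p\ge1/L$, and $1-p=m(n)/L$ changes by a relative amount $O(\delta/L)$.

In both cases, the pull contributes $O(\delta^2(1-p)/L)$ to the KL divergence. The total divergence is therefore $O(\delta^2\,\mathbb E_{j,0}B_j/L)$.

The time that an arm spends in state $1$ has mean at most $2T/L$ and variance at most $2T\nu_j\tau_j\le4T$. Applying (3) to $\min\{R_j,2T/L\}$ gives
$$\mathbb E_{j,1}R_j\le2\,\mathbb E_{j,0}R_j+O(\delta^2T/L^2)\,\mathbb E_{j,0}B_j+2\sqrt T.$$
For nonnegative variables, $\mathbb E_{j,0}\le2\mathbb E$. Multiplying by $\rho$ and summing over $j$ yields
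$$\mathbb E\sum_j\theta_jR_j=O\big(\rho T+c_3T+c_2L\sqrt T\log T\big)\le T/10,$$
where we used $L\log T\le c_1\sqrt T$.

By (18) and (19), the regret averaged over $\theta$ is at least $\delta T/10-O(L\log T)$. Since $KT\ge(L\log T/c_1)^3$, the second term is absorbed when $c_1$ is small. The regret is therefore at least a constant times
$$\sqrt{\frac{KLT}{\log T}}=\Omega\!\left(\frac{\min\{T,\sqrt{K\min\{K,\tau\}\,T}\}}{\log T}\right).\qquad∎$$
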